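# Tight Bounds on the Price of Ignoring the Confidential Attribute under Mean-Square Distortion

Claude

*Autonomous unpublished manuscript*

**Abstract**—The privacy-distortion function of Rebollo-Monedero, Forné and Domingo-Ferrer is the least mutual information between a confidential attribute and perturbed key attributes. Those authors observed that microaggregation, which is blind to the confidential attribute, came close to this optimum on scalar Gaussian data. We determine how close a blind rule can be guaranteed to come, in the worst case over distributions, for $n$ real keys under mean-square error. Let the blind rule use $K\ge1$ times the distortion of the optimal one. For randomized rules, the minimax excess risk is exactly $\frac n2\log(1+1/K)$. For deterministic quantizers, it is $n\log(1+K^{-1/2})+\frac12\log(n/\sqrt K)+O(1)$ if $K\le n^2$, and $\Theta((n^2/K)^{1/3})$ if $K\ge n^2$. A small excess $\varepsilon$ therefore costs a distortion factor of order $n/\varepsilon$ with randomization and $n^2/\varepsilon^3$ without it. We also show that the quadratic-Gaussian lower bound, originally stated for arbitrary distributions, can fail for data that are not jointly Gaussian, and we give its sharp additive correction.

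**Index Terms**—Microdata anonymization, privacy-distortion function, microaggregation, noise addition, minimax lower bounds.

## 1 Introduction

A microdata record contains key attributes $X$, which are perturbed before release, and confidential attributes $W$, which the perturbed keys should not reveal. Perturbation rules differ in what their designer knows:

- *Tailored rules* are designed from the joint distribution of $W$ and $X$. The best of them define the privacy-distortion function of [1].
- *Blind randomized rules* are designed from the distribution of $X$ alone. Noise addition is an example.
- *Blind deterministic rules* are also designed from $X$ alone, and replace each cell of a partition by one representative. Microaggregation is an example.

The experiments in [1, Sec. 6.2] found two blind deterministic algorithms, MDAV [2] and μ-Approx, to be nearly optimal on a jointly Gaussian scalar pair. The authors expected a larger gap with several keys. They identified two causes of the remaining gap, determinism and blindness, but did not quantify either. We quantify both in the worst case.

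### 1.1 Contribution and Plan of this Paper

We compare a blind rule with the best tailored rule, for all confidential attributes at once, under mean-square error (MSE). At equal distortion, the worst-case price of blindness is exactly half a bit per key. The price of being both blind and deterministic is $n+\frac12\log_2n+O(1)$ bits for $n$ keys. We also find how both prices decrease when the blind rule is granted more distortion. The lower bounds hold, as the distortion tends to zero, for every key distribution with finite variance and finite differential entropy.

The attributes that defeat blind rules also violate the quadratic-Gaussian lower bound (QGLB) of [1, Thm. 2]. We show that the bound becomes true after subtracting half a bit per correlated dimension, and that no smaller constant suffices. The jointly Gaussian formula of [1] is unaffected.

Section 2 discusses earlier work and Section 3 fixes conventions. Section 4 formulates the problem, Section 5 states the results, and Section 6 gives examples. Section 7 concludes. The theorems are proved in the appendices.

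## 2 Background and Motivation

The formulation of [1] was extended to general inference costs in [3]. Wang, Basciftci and Ishwar [4] compared rules that read only $X$ with rules that also read $W$. They showed that the two agree under a condition that holds whenever $W$ is a function of $X$. Tripathy, Wang and Ishwar [5] solved the scalar Gaussian problem for rules that read $W$. Our lower bound for randomized rules combines these two ideas.

Several works relax the knowledge of the joint distribution. Salamatian *et al.* [6] bound the effect of a slightly wrong prior. Makhdoumi and Fawaz [7] design rules from partial statistics, and maximal leakage [8] protects all attributes simultaneously. The last two approaches bound the leakage itself, whereas we measure it against the optimum for each attribute. Universal optimality in differential privacy [9] fixes the privacy requirement and varies the utility, which is the reverse of our question.

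The closest results come from source coding. Ziv [10] showed that dithered scalar quantization is within 0.754 bit per sample of optimal quantization. Zamir and Feder [11] obtained half a bit in high dimension, and Zamir [12] bounded the Wyner-Ziv rate loss in a similar way. The upper bound in Theorem 1 is their argument with $W$ inserted, and the scalar upper bound in Theorem 2(c) is a variant of Ziv's. These results give no converse for our problem: if $W=X$ is the only attribute, a designer who knows the law of $X$ loses nothing. To our knowledge, the minimax lower bounds, the matching deterministic upper bounds, and the correction of the QGLB are new.

We also use random codebooks [13], Gaussian smoothing with a change of measure as in PAC-Bayesian analysis [14], and the classical approximation of couplings by functions (see [15]). Partitions that resist a perturbation chosen independently of the partition are studied in [16]. Here the perturbation may depend on the partition.

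## 3 Mathematical Conventions and Information-Theoretic Preliminaries

Logarithms are natural, and random variables (r.v.'s) take values in standard Borel spaces. We write $|\cdot|$ for the Euclidean norm, $\|V\|=(\mathrm E|V|^2)^{1/2}$, and $\Phi$ for the standard normal distribution function. The key $X$ takes values in $\mathbb R^n$ and has $\|X\|<\infty$. It is *regular* if it has a density and finite differential entropy $h(X)$.

We use four standard facts [17], [18].

- If $W\in\mathbb R^m$ has finite differential entropy and $W-g(Y)$ has covariance $M$, then
$$I(W;Y)\ge h(W)-\tfrac12\log\det(2\pi eM)\ge h(W)-\tfrac m2\log\frac{2\pi e\|W-g(Y)\|^2}{m}.\tag{1}$$
- If $Q$ is discrete and $g(\cdot|z)$ is any conditional probability mass function, then
$$H(Q|Z)\le-\mathrm E\log g(Q|Z).\tag{2}$$
- For probability measures $P,P'$ and a function $f\ge0$,
$$\mathrm E_Pf\le \mathrm{KL}(P\|P')+\log\mathrm E_{P'}e^f.\tag{3}$$
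- If $T$ is a real r.v., possibly constant, and $h(X|T)$ is finite, then
$$\omega_T(D):=\sup_{Z:\ \|Z-X\|^2\le D}h(Z|T)-h(X|T)\longrightarrow0\quad\text{as }D\to0.\tag{4}$$

To see (4), write $h(Z|T)=\frac n2\log2\pi+\frac12\|Z\|^2-\mathrm{KL}(P_{ZT}\|\mathcal N(0,I)\otimes P_T)$ and use the weak lower semicontinuity of the divergence.

## 4 Information-Theoretic Formulation of Blind Anonymization

### 4.1 Distortion and Privacy Criteria

A *rule* is a conditional distribution of a release $Y\in\mathbb R^n$ given $X$. The release is conditionally independent of $W$ given $X$. Its distortion is $\|X-Y\|^2$ and its privacy risk is $I(W;Y)$. A *quantizer* is a deterministic rule $Q=q(X)$ with countable range.

For $D>0$, the privacy-distortion function of [1] is
$$R_W(D)=\inf\{I(W;Z):\ Z\text{ is the release of a rule with }\|X-Z\|^2\le D\}.$$
It is finite, since adding Gaussian noise makes $I(X;Z)$ finite.

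### 4.2 Problem Statement

Define the *excess risk* of a rule as
$$\Delta(Y,D)=\sup_W\,[I(W;Y)-R_W(D)],$$
where $W$ ranges over all r.v.'s jointly distributed with $X$. Restricting $W$ to finite alphabets gives the same value. Indeed, finite quantizations of $W$ approach $I(W;Y)$ and do not increase $R_W$.

For $K\ge1$, let $\Delta_{\rm ran}(X,D,K)$ be the infimum of $\Delta(Y,D)$ over rules of distortion at most $KD$. Let $\Delta_{\rm det}(X,D,K)$ be the same infimum over quantizers. The rule may depend on the law of $X$ in both cases.

Taking suprema over all $X$ in $\mathbb R^n$ and all $D>0$ defines $\Delta_{\rm ran}(n,K)$ and $\Delta_{\rm det}(n,K)$. These are the best guarantees that any blind method can offer.

## 5 Theoretical Analysis

### 5.1 Randomized Rules

**Theorem 1:** For all $n$ and $K\ge1$,
$$\Delta_{\rm ran}(n,K)=\frac n2\log\Big(1+\frac1K\Big).$$
Additive white Gaussian noise achieves this guarantee. For every regular $X$, $\Delta_{\rm ran}(X,D,K)$ tends to the same value as $D\to0$.

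The proof is in Appendix B.

### 5.2 Deterministic Rules

Throughout the rest of the paper, set
$$\kappa=K^{-1/2},\qquad u=n\kappa.$$

**Theorem 2:** For all $n$ and $K\ge1$, $\Delta_{\rm det}(n,K)\ge n\log(1+\kappa)$. Moreover:

(a) If $K\le n^2$, then
$$-4\le\Delta_{\rm det}(n,K)-n\log(1+\kappa)-\tfrac12\log u\le12.$$

(b) If $K\ge n^2$, then
$$\tfrac13u^{2/3}\le\Delta_{\rm det}(n,K)\le155\,u^{2/3}.$$

(c) For one key at equal distortion, $\frac12\log(2e)\le\Delta_{\rm det}(1,1)\le0.873$.

Each lower bound also holds for $\liminf_{D\to0}\Delta_{\rm det}(X,D,K)$, for every regular $X$.

The lower bounds are proved in Appendix C and assume nothing about the shape or size of the cells. The upper bounds are proved in Appendix D, using quantizers with no minimum cell probability.

**Corollary 3:** Let $0<\varepsilon\le1/4$. The infimum of the factors $K\ge1$ with $\Delta_{\rm ran}(n,K)\le\varepsilon$ is $1/(e^{2\varepsilon/n}-1)=\Theta(n/\varepsilon)$. For $\Delta_{\rm det}$, it lies between $n^2/(3\varepsilon)^3$ and $155^3n^2/\varepsilon^3$.

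*Proof:* Invert Theorems 1 and 2(b). Factors $K<n^2$ are excluded in the deterministic case because $\Delta_{\rm det}(n,K)\ge\Delta_{\rm det}(n,n^2)\ge1/3$. ∎

### 5.3 Binary Confidential Attributes

For large $K$, a single yes-or-no attribute already forces both rates. In the randomized case, it can even be an attribute that a tailored rule would hide perfectly.

**Theorem 4:**

(a) Let $K\ge n$, $X\sim\mathcal N(0,I_n)$ and $D=n/(4K)$. For every rule of distortion at most $KD$, some binary function $W$ of $X$ satisfies $R_W(D)=0$ and $I(W;Y)\ge n/(250K)$.

(b) Let $K\ge n^2$, let $X$ be uniform on $[0,1]^n$, and let $D$ be small enough in terms of $n$ and $K$. For every quantizer of distortion at most $KD$, some binary function $W$ of $X$ satisfies $I(W;Q)-R_W(D)\ge\frac16(n^2/K)^{1/3}$.

The proof is in Appendix E.

### 5.4 Correction of the Quadratic-Gaussian Lower Bound

Let $W\in\mathbb R^m$ have finite variance and finite differential entropy, and let $\Sigma_X$ be invertible. Put $B=\Sigma_{WX}\Sigma_X^{-1}$, and let $\Sigma_{W|X}$ be the covariance of $W-BX$. Theorem 2 of [1] states that, for every joint distribution, $R_W(D)$ is at least
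$$R_{\rm QGLB}(D)=h(W)-\max_{0\preceq\Sigma\preceq\Sigma_X,\ \operatorname{tr}\Sigma\le D}\tfrac12\log\det\big(2\pi e(\Sigma_{W|X}+B\Sigma B^{\mathsf T})\big).$$
Its proof replaces $W$, $X$ and the release by jointly Gaussian variables with the same covariances, and then uses their conditional independence. That replacement need not preserve conditional independence. The valid statement is as follows.

**Theorem 5:** Under the assumptions above, with $r=\operatorname{rank}\Sigma_{WX}$,
$$R_W(D)\ge R_{\rm QGLB}(D)-\tfrac r2\log2.$$
For every $r\ge1$ the subtracted constant is the smallest possible, even when $m=n=r$ and each of $W$ and $X$ is Gaussian. If $\mathrm E[W|X]$ is affine in $X$, no subtraction is needed.

The proof is in Appendix F.

## 6 Examples

### 6.1 Failure of the QGLB

Let $W$ be standard normal, let $S$ be an independent uniform sign, and set
$$X=S+2\Phi(W)-1.$$
Then $X$ is uniform on $(-2,2)$. The two-cell quantizer $\operatorname{sign}X=S$ has distortion $1/3$ and is independent of $W$. Hence $R_W(1/3)=0$.

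On the other hand, $\sigma_X^2=4/3$ and $\operatorname{Cov}(W,X)=2\,\mathrm E\,\Phi'(W)=1/\sqrt\pi$. Formula (7) of [1] therefore gives
$$R_{\rm QGLB}(1/3)=-\tfrac12\log\Big(1-\frac9{16\pi}\Big)>0.098.$$

### 6.2 Noise Addition versus Aggregation

With one key at equal distortion, the best blind guarantee is 0.5 bit for randomized rules. For quantizers it lies between 1.22 and 1.26 bits.

With ten keys and a tolerated excess of 0.1 nat, a distortion factor of 50 suffices for Gaussian noise. Every blind quantization method needs a factor above 3700 to give the same guarantee.

## 7 Conclusion

Under MSE, Gaussian noise is a minimax optimal way to protect an unspecified confidential attribute. Deterministic aggregation pays asymptotically twice as much at equal distortion. To reach a small excess $\varepsilon$, it needs a distortion larger by a factor of order $n/\varepsilon^2$.

These are worst-case results. The extremal attributes are functions of the keys that vary on a fine scale, so there is no conflict with the jointly Gaussian experiments of [1]. The results show that the near-optimality observed there cannot become a general guarantee for any blind algorithm. The exact value of $\Delta_{\rm det}(1,1)$ and the sharp constants in Theorem 2(a) and (b) remain open.

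## Appendix A: Two Basic Lemmas

**Lemma 6:** Let the suprema below range over releases $Z$ with $\|X-Z\|^2\le D$, generated independently of $Y$ given $X$. Every rule satisfies
$$\Delta(Y,D)\le\sup_ZI(X;Y|Z).$$
In particular, a quantizer satisfies $\Delta(Q,D)\le\sup_ZH(Q|Z)$. Equality holds if $H(Q)<\infty$, and $\Delta(Q,D)=\infty$ otherwise.

*Proof:* Generate $Y$ independently of $(W,Z)$ given $X$. Then
$$I(W;Y)\le I(W;Z)+I(W;Y|Z)\le I(W;Z)+I(X;Y|Z).$$
Letting $I(W;Z)$ approach $R_W(D)$ proves the upper bound. For a quantizer, the choice $W=Q$ gives $\Delta(Q,D)\ge H(Q)-\inf_ZI(Q;Z)$, which proves the remaining claims. ∎

The next lemma stores an auxiliary variable in the low-order digits of the key. A tailored rule can read this variable, while a rule fixed in advance asymptotically cannot.

**Lemma 7:** Let $X$ have a density, and let $A$ be jointly distributed with $X$. There are pairs $(X_k,A_k)$, each a measurable function of $X$ and distributed as $(X,A)$, with $|X_k-X|\le\sqrt n\,2^{-k}$. For every release $Y$ of finite distortion and every square-integrable $\varphi(A)\in\mathbb R^n$,
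$$\mathrm E\langle\varphi(A_k),Y\rangle\longrightarrow\mathrm E\big\langle\mathrm E[\varphi(A)|X],Y\big\rangle.\tag{5}$$

*Proof:* Let $C$ be a dyadic cube of side $2^{-k}$ and positive probability. The law of $X$ given $X\in C$ is nonatomic. Hence some measurable map sends it to the law of $(X,A)$ given $X\in C$. These maps together define $(X_k,A_k)$, and $X_k$ lies in the same cube as $X$.

Let $\mu(X)=\mathrm E[Y|X]$, and let $\mu_k(X)$ be its conditional expectation given the cube. Then $\mu_k(X)=\mu_k(X_k)$. By martingale convergence, $\|\mu_k(X)-\mu(X)\|\to0$. Therefore
$$\mathrm E\langle\varphi(A_k),Y\rangle=\mathrm E\langle\varphi(A_k),\mu_k(X_k)\rangle+o(1)=\mathrm E\langle\varphi(A),\mu_k(X)\rangle+o(1).$$
The last expression tends to $\mathrm E\langle\varphi(A),\mu(X)\rangle$, which is the right side of (5). ∎

## Appendix B: Randomized Rules

We prove Theorem 1.

*Upper bound.* Let $Y=X+N$, with $N\sim\mathcal N(0,\frac{KD}nI)$ independent of everything else. If $\|X-Z\|^2\le D$, then $\|Y-Z\|^2\le(K+1)D$. Hence
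$$I(X;Y|Z)\le h(Y-Z)-h(N)\le\tfrac n2\log(1+1/K),$$
and Lemma 6 applies.

*Lower bound.* Let $X$ be regular, and fix a rule of distortion at most $KD$. Put $\sigma=\sqrt{D/n}$ and $a=K\sigma$, and take $0<b<\sigma$. Apply Lemma 7 to $A=G\sim\mathcal N(0,I_n)$, independent of $X$. Define the following functions of $X$:
$$W_k=X_k+aG_k,\qquad Z_k=X_k-bG_k.\tag{6}$$
Their joint law is that of $(W,Z)=(X+aG,X-bG)$.

For large $k$ we have $\|X-Z_k\|^2\le D$. Since $h(W,Z)=h(X)+h(G)+n\log(a+b)$,
$$R_{W_k}(D)\le I(W;Z)\le h(W)-\tfrac n2\log\big(2\pi e(a+b)^2\big)+\omega(D),$$
where $\omega$ is the function in (4) for constant $T$.

We have $\mathrm E\langle G_k,X_k\rangle=0$, and (5) gives $\mathrm E\langle G_k,Y\rangle\to0$. Thus $\|W_k-Y\|^2\to na^2+\|X-Y\|^2$. By (1),
$$\liminf_kI(W_k;Y)\ge h(W)-\tfrac n2\log\big(2\pi e(a^2+K\sigma^2)\big).$$
Subtracting and letting $b\uparrow\sigma$ gives
$$\Delta(Y,D)\ge\frac n2\log\frac{(K+1)^2}{K^2+K}-\omega(D)=\frac n2\log\Big(1+\frac1K\Big)-\omega(D).$$
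The term $\omega(D)$ does not depend on the rule and tends to zero. ∎

## Appendix C: Lower Bounds for Quantizers

By Lemma 6, we need a small perturbation of $X$ that makes its cell uncertain. We obtain one by stretching every cell away from its representative.

### C.1 Stretching a Cell

Call $\psi:[0,1)\to[0,\infty)$ a *profile* if it is continuous and piecewise $C^1$, with $\psi(0)=0$ and $\psi'\ge1$. Its gain and cost are
$$\Gamma(\psi)=\int_0^1\log\psi'(f)\,df,\qquad C(\psi)=\frac{n+2}n\int_0^1\big(\psi(f)^{1/n}-f^{1/n}\big)^2df.$$

**Lemma 8:** Let $X$ be uniform on a Borel set $A$ of finite positive volume, let $c\in\mathbb R^n$, and let $\psi$ be a profile. There are functions $Z$ and $F$ of $X$ such that:

- $F$ is uniform on $(0,1)$;
- $Z$ has a density with $p_Z(Z)=1/(\operatorname{vol}(A)\,\psi'(F))$ almost surely, so that $h(Z)=h(X)+\Gamma(\psi)$;
- $\|Z-X\|^2\le C(\psi)\,\|X-c\|^2$.

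*Proof:* Assume $c=0$, and write $X=V^{1/n}\Theta$ with $|\Theta|=1$. In these coordinates, Lebesgue measure is the product of $dv$ and a fixed measure on the sphere. Given $\Theta=\theta$, the variable $V$ is therefore uniform on $A_\theta=\{v>0:v^{1/n}\theta\in A\}$. The length $\ell=\ell(\theta)$ of this set is almost surely finite and positive.

Let $F(v)$ be the length of $A_\theta\cap(0,v)$ divided by $\ell$. Then $F=F(V)$ is uniform and independent of $\Theta$, and $V\ge\ell F$. Define
$$\tau(v)=v+\ell\big(\psi(F(v))-F(v)\big),\qquad Z=\tau(V)^{1/n}\Theta.$$
On $\{v:F(v)<1\}$, the map $\tau$ is locally Lipschitz with $\tau'\ge1$ almost everywhere. At almost every $v\in A_\theta$, its derivative is $\psi'(F(v))$. A change of variables on each ray gives the stated density.

Since $t\mapsto t^{1/n}$ is concave and $V\ge\ell F$,
$$|Z-X|\le\ell^{1/n}\big(\psi(F)^{1/n}-F^{1/n}\big),\qquad|X|\ge\ell^{1/n}F^{1/n}.$$
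Square both inequalities and take expectations. The last claim follows because $F$ is independent of $\ell$ and $\mathrm EF^{2/n}=n/(n+2)$. ∎

**Proposition 9:** If $X$ is regular and $C(\psi)\le1/K$, then
$$\liminf_{D\to0}\Delta_{\rm det}(X,D,K)\ge\Gamma(\psi).$$

*Proof:* Let $p$ be the density of $X$. Set $T=Up(X)$, where $U$ is independent and uniform on $(0,1)$. Given $T=t$, the key is uniform on $\{p>t\}$.

Regularity gives $\mathrm E|\log T|<\infty$. Hence $I(X;T)=h(\log T)-h(\log U)$ is finite, and so is $h(X|T)$.

Let $Q=q(X)$ have distortion at most $KD$. By Lemma 6 we may assume $H(Q)<\infty$. Given $(T,Q)=(t,c)$, the key is uniform on $\{p>t,\ q=c\}$. Apply Lemma 8 to this set with center $c$. The construction is jointly measurable by Fubini's theorem. It defines a randomized rule with
$$\|Z-X\|^2\le C(\psi)KD\le D,\qquad h(Z|Q,T)=h(X|Q,T)+\Gamma(\psi).$$
All the entropies below are finite, because $h(X|T)$, $H(Q)$ and $\|Z\|$ are finite and $\Gamma(\psi)\ge0$. Thus
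$$\begin{aligned}H(Q|Z)&\ge H(Q|Z,T)=I(Q;X|T)-I(Q;Z|T)\\&=\Gamma(\psi)-\big(h(Z|T)-h(X|T)\big)\ge\Gamma(\psi)-\omega_T(D).\end{aligned}$$
The last term does not depend on $q$. Lemma 6 and (4) finish the proof. ∎

### C.2 Choice of the Profile

The profile $\psi(f)=(1+\kappa)^nf$ has cost $\kappa^2$ and gain $n\log(1+\kappa)$. This proves the first assertion of Theorem 2.

*Part (a).* Here $u\ge1$. Let $\nu$ be the law on $(0,1)$ with density $(1+2/n)f^{2/n}$. Its mean is $\bar f=\frac12+\frac1{2n+2}\le\frac34$, and its variance is at most $\frac14$. Set $\eta=1/(2\sqrt u)\le\frac12$ and
$$s(f)=\kappa\big(1-\eta^2+\eta(f-\bar f)\big),\qquad\psi(f)=f\,(1+s(f))^n.$$
Then $0<s\le2$ and $|s-\kappa|\le\frac54\kappa\eta$. The cost is
$$C(\psi)=\int s^2d\nu\le\kappa^2\big((1-\eta^2)^2+\eta^2/4\big)\le\kappa^2.$$
Also,
$$\psi'=(1+s)^n\Big(1+\frac{fu\eta}{1+s}\Big)\ge\max\Big\{1,\ (1+s)^n\frac{f\sqrt u}6\Big\}.$$
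For $s\ge0$, Taylor's theorem gives $\log(1+s)\ge\log(1+\kappa)+\frac{s-\kappa}{1+\kappa}-\frac12(s-\kappa)^2$. Therefore
$$\begin{aligned}n\int_0^1\log(1+s)\,df&\ge n\log(1+\kappa)-u\eta^2-\frac{u\eta}{2n+2}-\frac{25}{32}\kappa u\eta^2\\&\ge n\log(1+\kappa)-0.7.\end{aligned}$$
Since $\int_0^1\log f\,df=-1$ and $1.7+\log6<4$, we obtain $\Gamma(\psi)\ge n\log(1+\kappa)+\frac12\log u-4$.

*Part (b).* Here $u\le1$, and we stretch only the outer layer of each cell:
$$\delta=\tfrac12u^{2/3},\qquad\psi(f)=f+(f-1+\delta)_+.\tag{7}$$
The derivative of $t^{1/n}$ is at most $2/n$ for $t\ge\frac12$. Hence $C(\psi)\le3\cdot\frac4{n^2}\cdot\frac{\delta^3}3=\kappa^2/2$. The gain is $\delta\log2>\frac13u^{2/3}$.

*Part (c).* For $n=K=1$, take $\psi(f)=\frac2{\sqrt\pi}\Phi^{-1}\big(\frac{1+f}2\big)$, which has $\psi'\ge\sqrt2$. Since $\int\psi^2=4/\pi$ and $\int f\psi=2/\pi$, the cost is $3(\frac4\pi-\frac4\pi+\frac13)=1$. The gain is the differential entropy of a half-normal variable with second moment $4/\pi$, namely $\frac12\log(2e)$. ∎

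## Appendix D: Upper Bounds for Quantizers

Fix any $X$ and $D$. By Lemma 6, it suffices to find one quantizer of distortion at most $KD$ for which $H(Q|Z)$ is small whenever $\|X-Z\|^2\le D$.

### D.1 The Codebook

Rescale so that $KD=(1+2/n)^2$. Then $\sqrt D\le\min\{\kappa+2/n,\ 3\kappa\}$.

Let $\mathcal C$ be a homogeneous Poisson process, independent of $X$, with $t^n$ points on average in a ball of radius $t$. Let $Q$ be the point of $\mathcal C$ nearest to $X$, with ties broken lexicographically, and let $\rho=|X-Q|$.

The variable $\rho^n$ is exponential with mean one, and $(\rho-1)_+\le(\rho^n-1)_+/n$. Hence $\mathrm E(\rho-1)_+^2\le2/(en^2)<n^{-2}$. By Markov's inequality, with probability at least $3/4$ the codebook satisfies
$$\|(\rho-1)_+\|\le2/n,\tag{8}$$
where the norm is taken over $X$ only. Such a codebook has distortion at most $KD$.

In each of the next two subsections we impose one further condition of probability at least $1/2$. We then fix a codebook that satisfies both conditions, before $Z$ is chosen.

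### D.2 Part (a)

Set
$$a=\kappa+\frac6n\le7,\qquad\lambda=\frac n{2a(1+a)},\qquad w(y)=e^{-\lambda(|y|-1)_+^2},\qquad\Xi(z)=\sum_{c\in\mathcal C}w(z-c).$$
For fixed $z$, the mean of $\Xi(z)$ over codebooks is
$$M=1+\int_0^\infty n(1+t)^{n-1}e^{-\lambda t^2}dt.$$
Concavity of the logarithm gives $(1+t)^n\le(1+a)^ne^{2\lambda a(t-a)}$. Completing the square, we get
$$M\le1+(1+a)^ne^{-\lambda a^2}\sqrt{2\pi na(1+a)}.\tag{9}$$

Because $Z$ may depend on the codebook, it may favor points where $\Xi$ exceeds its mean. We control this by smoothing. Let $N\sim\mathcal N(0,n^{-2}I)$ be independent of everything else, and put
$$\Lambda=\mathrm E_X\log\mathrm E_N\,e^{\Xi(X+N)}\ge0.$$
Since $e^w-1\le2w$ on $[0,1]$, the exponential formula for Poisson processes gives $\mathrm E_{\mathcal C}e^{\Xi(z)}\le e^{2M}$. By Jensen's inequality, $\mathrm E_{\mathcal C}\Lambda\le2M$. Fix a codebook satisfying (8) and $\Lambda\le4M$.

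Now take any $Z$ with $\|X-Z\|^2\le D$, and let $Z'=Z+N$. Conditionally on $(X,Z)$, apply (3) to $\mathcal N(Z,n^{-2}I)$ and $\mathcal N(X,n^{-2}I)$. Averaging gives
$$\mathrm E\,\Xi(Z')\le\tfrac12n^2D+\Lambda\le\tfrac12(na)^2+4M.\tag{10}$$

Next, put $y=Z-Q$ and $L=\max\{|y|,1\}$. Then
$$|y+N|\le\sqrt{L^2+2\langle y,N\rangle+|N|^2}\le L+\frac{|\langle y,N\rangle|}L+\frac{|N|^2}2.$$
Each of the last two terms has $L^2$ norm at most $1/n$. Also, $L-1\le(\rho-1)_++|X-Z|$. Together with (8), this gives
$$\|(|Z'-Q|-1)_+\|\le\frac4n+\sqrt D\le a.\tag{11}$$

Apply (2) with $g(c|z)=w(z-c)/\Xi(z)$. By data processing, (10) and (11),
$$H(Q|Z)\le H(Q|Z')\le\lambda a^2+\log\big(\tfrac12(na)^2+4M\big).$$

It remains to simplify. We have $(1+a)^n\ge e^{2\lambda a^2}$ and $\lambda a^2\ge na/16$, so $e^{\lambda a^2}\le(1+a)^ne^{-na/16}$. Moreover, $(x^2/2+4)e^{-x/16}\le74$ for $x\ge0$. Using (9) and $na=u+6\le7u$,
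$$e^{H(Q|Z)}\le(1+a)^n\big(74+29\sqrt{na}\big)\le151\,e^6(1+\kappa)^n\sqrt u.$$
Since $6+\log151<12$, part (a) follows. ∎

### D.3 Part (b)

Set $b=u^{2/3}/(2n)$, so that $nb\le\frac12$. Define
$$S=\sum_{c\in\mathcal C\setminus\{Q\}}e^{-(|X-c|-\rho)/b}.$$
Given $X$ and $\rho$, the remaining points form a Poisson process outside the ball of radius $\rho$ about $X$. Since $(\rho+t)^{n-1}\le(1+\rho^n)e^{nt}$,
$$\mathrm ES=\mathrm E\int_0^\infty n(\rho+t)^{n-1}e^{-t/b}dt\le\frac{2nb}{1-nb}\le4nb.$$
Fix a codebook satisfying (8) and $\mathrm E_XS\le8nb=4u^{2/3}$.

Take $g(c|z)$ proportional to $e^{-|z-c|/b}$. Its normalizing sum is finite at one point, hence at all points. For any $Z$, put $t=2|X-Z|/b$. The triangle inequality gives
$$-\log g(Q|Z)\le\log(1+e^tS)\le t^2+eS.$$
For the last step, the logarithm is at most $eS$ when $t\le1$, and at most $t+S$ when $t>1$. By (2) and $D\le9\kappa^2$,
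$$H(Q|Z)\le\frac{4D}{b^2}+4e\,u^{2/3}\le(144+4e)\,u^{2/3}<155\,u^{2/3}.\qquad∎$$

### D.4 Part (c)

Rescale so that $D=1/12$. Rounding to a uniformly shifted copy of $\mathbb Z$ has average distortion $1/12$, so some fixed shift has distortion at most $D$. For this quantizer, $\|Q-Z\|^2\le4D=1/3$.

Use (2) with $g(c|z)$ proportional to $e^{-3(c-z)^2/2}$. By Poisson summation, the normalizing sum is at most
$$\sqrt{2\pi/3}\,\sum_{j\in\mathbb Z}e^{-2\pi^2j^2/3}<1.003\sqrt{2\pi/3}.$$
Thus $H(Q|Z)\le\frac12+\frac12\log(2\pi/3)+0.003<0.873$. ∎

## Appendix E: Binary Attributes

We prove Theorem 4.

*Part (a).* Since $KD=n/4$, some coordinate $i$ has $\|X^{(i)}-Y^{(i)}\|\le\frac12$, and so $\|Y^{(i)}\|\le\frac32$. Let $\beta=\sqrt{0.9D}<\frac12$. With $G$ an independent standard normal, set
$$V=\beta X^{(i)}+\sqrt{1-\beta^2}\,G,\qquad W=\operatorname{sign}V.$$
The Gaussian vector $X-\beta Ve_i$ is uncorrelated with $V$, hence independent of it.

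Apply Lemma 7 with $A=V$, and put $W_k=\operatorname{sign}V_k$. The release $X_k-\beta V_ke_i$ is independent of $W_k$, and its distortion tends to $\beta^2<D$. Thus $R_{W_k}(D)=0$ for large $k$.

The regression $\phi=\mathrm E[W|X]=2\Phi\big(\beta X^{(i)}/\sqrt{1-\beta^2}\big)-1$ satisfies $|\phi|\le\beta|X^{(i)}|$ and $\mathrm E\,\phi X^{(i)}=\beta\sqrt{2/\pi}$. By (5),
$$\lim_k\mathrm E\,W_kY^{(i)}=\mathrm E\,\phi Y^{(i)}\ge\beta\big(\sqrt{2/\pi}-\tfrac12\big)>0.297\beta.$$
For large $k$, the inequalities of Pinsker and Cauchy-Schwarz give
$$I(W_k;Y)\ge\tfrac12\big\|\mathrm E[W_k|Y]\big\|^2\ge\tfrac12(0.198\beta)^2>\frac n{250K}.$$

*Part (b).* Apply Lemma 8 to each cell of positive probability, with its representative as center and with the profile (7). The resulting $Z$ has distortion at most $D$.

The joint density $p(z,c)$ of $(Z,Q)$ takes only the values $0$, $\frac12$ and $1$, almost everywhere. The sets $\{z:p(z,c)=1\}$ have total volume $1-\delta$. Splitting the integral at the boundary of the unit cube,
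$$\mathrm E\max_c\mathrm P(Q=c|Z)=\int\max_cp(z,c)\,dz\le1-\frac\delta2+\mathrm P(Z\notin[0,1]^n).$$
For every $t>0$, the last probability is at most $2nt+D/t^2$. Taking $t=D^{1/3}$ bounds it by $(2n+1)D^{1/3}$.

Give the cells independent uniform signs $\xi(c)$. For each realization, let $W=\xi(Q)$. The binary entropy of $p$ is at least $4p(1-p)\log2$, so
$$I(W;Q)-R_W(D)\ge H(W|Z)\ge\big(1-\|\mathrm E[W|Z]\|^2\big)\log2.$$
The average of $\|\mathrm E[W|Z]\|^2$ over the signs is $\mathrm E\sum_c\mathrm P(Q=c|Z)^2$, which is at most $\mathrm E\max_c\mathrm P(Q=c|Z)$. Some choice of signs therefore has excess at least
$$\big(\tfrac14u^{2/3}-(2n+1)D^{1/3}\big)\log2.$$
This exceeds $u^{2/3}/6$ for small $D$. ∎

## Appendix F: The Quadratic-Gaussian Lower Bound

We prove Theorem 5.

*Validity.* Assume that $W$ and $X$ are centered, and let $Z$ be a release of distortion at most $D$. Let $\tilde X$ be the best affine estimate of $X$ from $Z$. The error $E=X-\tilde X$ has a covariance $\Sigma$ with $0\preceq\Sigma\preceq\Sigma_X$ and $\operatorname{tr}\Sigma\le D$.

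Put $N=W-BX$ and $M_0=\Sigma_{W|X}+B\Sigma B^{\mathsf T}$. Let $M$ be the covariance of $W-B\tilde X=N+BE$. Then $M\preceq2M_0$. Moreover, the quadratic forms of $M$ and $M_0$ agree on $\ker B^{\mathsf T}$, which has dimension $m-r$.

If $M_0$ is invertible, the Courant-Fischer theorem shows that at most $r$ eigenvalues of $M_0^{-1/2}MM_0^{-1/2}$ exceed 1. None exceeds 2. Hence $\det M\le2^r\det M_0$. This also holds when $M_0$ is singular, since then $M$ is singular. The claimed bound now follows from (1).

If $\mathrm E[W|X]$ is affine, then $\mathrm E[N|X,Z]=0$. Thus $N$ and $E$ are uncorrelated, and $M=M_0$.

*Sharpness.* Take $X\sim\mathcal N(0,I_n)$, and use (6) with $b=a>0$ and $D=na^2(1+a)$. Each $W_k$ has law $\mathcal N(0,(1+a^2)I)$. For large $k$, the release $Z_k$ has distortion at most $D$, so
$$R_{W_k}(D)\le I(W_k;Z_k)=n\log\frac{1+a^2}{2a}.$$

As $k\to\infty$, the regression matrix $B_k$ tends to $I$, and $\Sigma_{W_k|X}$ tends to $a^2I$. In particular, $r=n$ for large $k$. Uniformly over feasible $\Sigma$,
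$$\operatorname{tr}(\Sigma_{W_k|X}+B_k\Sigma B_k^{\mathsf T})\le na^2+D+o(1).$$
By the inequality of arithmetic and geometric means, the QGLB of $(W_k,X)$ is at least $\frac n2\log\frac{1+a^2}{a^2(2+a)}-o(1)$. It therefore exceeds $R_{W_k}(D)$ by at least
$$\frac n2\log\frac4{(2+a)(1+a^2)}-o(1).$$
Letting $k\to\infty$ and then $a\to0$ gives $\frac n2\log2$. ∎
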